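# A Supersolution Proof of Global Monotone Convergence of the Preconditioned Newton's Method for Some Concave Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the system

$$F(u):=\beta(u)+Au=r, \tag{1}$$

where $A$ is a real $N\times N$ matrix, $r\in\mathbb{R}^N$, and $\beta(u)=(\beta_k(u_k))_{k=1}^N$. Implicit discretizations of the porous medium and Richards' equations lead to such systems. Nonlinear preconditioners such as ASPIN [5] and RASPEN [7] apply Newton's method to a reformulation of (1) built from subproblem solves. This does not by itself ensure convergence: Newton-accelerated Schwarz iterations can cycle [12].

Brenner [4], extending his analysis of the Jacobi–Newton method [3], obtained global monotone convergence for concave systems preconditioned by a nonlinear multi-splitting [9]. This class includes one-level RASPEN. A related analysis of block Jacobi/Newton iterations is announced in [11]. The proof in [4] is the only one we know for general multi-splittings. Its central step shows that the preconditioned Jacobian is an M-matrix. To do so, it compares the subproblem Jacobians with their values at a common point, uses the monotonicity of the spectral radius, and invokes the linear multi-splitting theorem of O'Leary and White [13].

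We give a proof that needs none of these three ingredients. It rests on one observation: *a translate of a supersolution of (1) is a supersolution of the preconditioned system*. Arbitrarily large supersolutions then give the M-matrix property, an upper bound for Newton's iterates, and the surjectivity of the preconditioned map, which is stated in [4] without an argument. Apart from concavity, we use only the inverse function theorem and a geometric series.

The general tools are classical. The positive vector test for M-matrices is in [2], and the link between surjectivity and growth in the order sense is in [15]. Convexity is used to sum the Neumann series of a nonnegative Jacobian in the study of positive polynomial systems [8, Theorem 4.1]. Our contribution is the translation (9) below and its use in place of the linear theory.

Inequalities and maxima are taken componentwise, and $x<y$ means strict inequality in every component. We write $\mathbf 1=(1,\dots,1)^T$. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. As in [4], we assume:

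**(A₁)** Each $\beta_k\in C^1(\mathbb{R})$ is monotone and concave.

**(A₂)** $F'(u)$ is an M-matrix for every $u\in\mathbb{R}^N$.

One correction to [4] is necessary. Proposition 1 there asserts that (A₁) and (A₂) make $F$ surjective, which fails for $\beta(u)=-e^{-u}$ and $A=0$. We therefore make surjectivity an explicit hypothesis. Section 3 shows that nothing is lost: the hypothesis is necessary for the theorem to hold for all $r$. Moreover, the convergence statement survives without it whenever the subproblem maps are invertible and (1) has a solution.

We end this section with the monotone Newton argument [1, 14], in the form we need. Call a map $H:\mathbb{R}^N\to\mathbb{R}^N$ *admissible* if it is $C^1$ and concave, and $H'(u)$ has a nonnegative inverse for every $u$. For such a map, the tangent inequality

$$H(z)-H(u)\le H'(u)(z-u) \tag{2}$$

gives

$$z-u\ \ge\ H'(u)^{-1}\big(H(z)-H(u)\big). \tag{3}$$

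Hence we have the *comparison principle*: $H(u)\le H(z)$ implies $u\le z$. In particular, $H$ is injective.

**Lemma 1 (Monotone Newton iteration)** *Let $H$ be admissible and $b\in\mathbb{R}^N$. Suppose that $\{u:H(u)\le b\}$ is bounded above; by comparison, this is the case if $H(z)\ge b$ for some $z$. Then $H(u)=b$ has a unique solution $\bar u$. For any $u_0$, the iterates*

$$u_{n+1}=u_n+H'(u_n)^{-1}(b-H(u_n))$$

*converge to $\bar u$, and satisfy $H(u_n)\le b$ and $u_n\le u_{n+1}\le\bar u$ for $n\ge1$.*

*Proof* By (2), $H(u_{n+1})\le b$ for all $n\ge0$. From $n=1$ on, the sequence is therefore nondecreasing and bounded above. Its limit $\bar u$ solves the equation, because $b-H(u_n)=H'(u_n)(u_{n+1}-u_n)\to0$. Uniqueness follows from injectivity. □

## 2 The multi-splitting preconditioner

For $i=1,\dots,K$, let $A=P_i-Q_i$, and let $E_i\ge0$ be diagonal matrices with $\sum_iE_i=I$. Put

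$$M_i(u)=\beta(u)+P_iu=F(u)+Q_iu,\qquad N_i(u)=Q_iu+r.$$

When the maps $M_i$ are bijective, the preconditioned system is

$$\mathcal F(u):=u-\sum_iE_iG_i(u)=0,\qquad G_i=M_i^{-1}\circ N_i. \tag{4}$$

Block Jacobi, block Gauss–Seidel and restricted additive Schwarz preconditioning all have this form [4, 10]. The first assumption below is the weak regularity hypothesis of [4]. The second is the correction discussed above.

**(A₃)** For all $u$ and $i$, $M_i'(u)$ is an M-matrix and $M_i'(u)^{-1}Q_i\ge0$.

**(A₄)** $F$ maps $\mathbb{R}^N$ onto $\mathbb{R}^N$.

The following is Proposition 2 of [4], together with its consequence for Newton's method.

**Theorem 1 (Global monotone convergence)** *Assume (A₁)–(A₄), and let $u^*=F^{-1}(r)$.*

*(i) Each $M_i$ is bijective, and $\mathcal F$ is a concave $C^1$ bijection of $\mathbb{R}^N$. For every $u$, $\mathcal F'(u)$ is an M-matrix and $\mathcal F'(u)^{-1}\ge I$.*

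*(ii) For any $u_0$, the iterates $u_{n+1}=u_n-\mathcal F'(u_n)^{-1}\mathcal F(u_n)$ converge to $u^*$. They satisfy $\mathcal F(u_n)\le0$ and $u_n\le u_{n+1}\le u^*$ for $n\ge1$.*

*Proof* The maps $F$ and $M_i$ are admissible. Taking $x=F^{-1}(\max(b,F(0)))$ and using comparison, we see that

$$\text{for every } b \text{ there is } x\ge0 \text{ with } F(x)\ge b. \tag{5}$$

*Step 1: $\mathcal F$ is well defined and concave.* Given $b$, take $x$ as in (5). If $M_i(u)\le b$, then (3) gives

$$x-u\ \ge\ M_i'(u)^{-1}\big(F(x)-M_i(u)\big)+M_i'(u)^{-1}Q_ix\ \ge\ 0.$$

By Lemma 1, $M_i$ is bijective. By the inverse function theorem, $G_i$ is $C^1$, and

$$\mathcal F'(u)=I-T(u),\qquad T(u)=\sum_iE_i\,M_i'(G_i(u))^{-1}Q_i\ \ge\ 0. \tag{6}$$

Apply (3) to $M_i$ at the points $G_i(z)$ and $G_i(u)$:

$$G_i(z)-G_i(u)\ \ge\ M_i'(G_i(u))^{-1}Q_i(z-u). \tag{7}$$

Multiplying by $E_i$ and summing yields

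$$\mathcal F(z)-\mathcal F(u)\le\mathcal F'(u)(z-u)\qquad\text{for all } u,z, \tag{8}$$

so $\mathcal F$ is concave.

*Step 2: for every $y$ there is $z\ge y$ with $\mathcal F(z)\ge y$.* By (5), choose $x\ge0$ such that $F(x)\ge N_i(y)$ for all $i$, and set $z=x+y$. Then

$$M_i(x)=F(x)+Q_ix\ \ge\ N_i(y)+Q_ix=N_i(z). \tag{9}$$

By comparison, $G_i(z)\le x$ for all $i$. Hence $\mathcal F(z)\ge z-x=y$.

*Step 3: conclusion.* Fix $u$ and apply Step 2 with any $y>\max(u,\mathcal F(u))$. Then $v:=z-u>0$, and (8) gives

$$v-T(u)v\ \ge\ \mathcal F(z)-\mathcal F(u)>0.$$

Thus $T(u)v\le\theta v$ for some $\theta\in[0,1)$, and $T(u)^kv\le\theta^kv$ for all $k$. Since $T(u)\ge0$ and $v>0$, the series $\sum_{k\ge0}T(u)^k$ converges. Its sum is $\mathcal F'(u)^{-1}$, and is at least $I$. By (6), $\mathcal F'(u)$ is an M-matrix.

So $\mathcal F$ is admissible, and by Step 2 Lemma 1 applies to it for every right-hand side. This proves that $\mathcal F$ is bijective. Finally, $M_i(u^*)=N_i(u^*)$ for all $i$, so $\mathcal F(u^*)=0$, and Lemma 1 with $b=0$ gives (ii). □

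**Remark 1** The proof uses neither the diagonal form of $\beta$, nor its monotonicity, nor the signs of the entries of $F'$ and $M_i'$. Theorem 1 therefore holds for every surjective admissible $F$, provided that the maps $M_i(u)=F(u)+Q_iu$ are admissible and $M_i'(u)^{-1}Q_i\ge0$ for all $u$.

## 3 Examples and complements

The proof of Theorem 1 does not depend on this section.

### 3.1 The surjectivity assumption

Under (A₁) and (A₂), Lemma 1 shows that (A₄) holds as soon as $F(tv)\to+\infty$ in every component, as $t\to+\infty$, for some $v$. This covers two common cases:

- $A$ is an M-matrix and the $\beta_k$ are nondecreasing. Take $v=A^{-1}\mathbf 1$.
- $A\mathbf 1\ge0$ and $\beta_k(t)\to+\infty$ for all $k$. Take $v=\mathbf 1$. This allows Neumann boundary conditions.

On the other hand, (A₁)–(A₃) alone do not imply Theorem 1. Let $N=K=1$, $\beta(u)=-e^{-u}$, $A=0$ and $P_1=Q_1=1$. These three assumptions hold, and $M_1$ is bijective. However,

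$$\mathcal F(u)=-r-e^{-G_1(u)}<-r,$$

so $\mathcal F$ is not surjective for any $r$, and it has no zero when $r\ge0$. More generally, (A₄) cannot be weakened.

**Proposition 1** *Assume (A₁)–(A₃). If assertion (i) of Theorem 1 holds for every $r$, then (A₄) holds.*

*Proof* Fix $r$. If $F(u)\le r$, then $M_i(u)\le N_i(u)$, so $u\le G_i(u)$ for all $i$. Hence $\mathcal F(u)\le0$, and $u\le\mathcal F^{-1}(0)$ by comparison. Lemma 1 now shows that $F(u)=r$ has a solution. □

Without (A₄), all the conclusions except the surjectivity of $\mathcal F$ remain true whenever they make sense. For this case only, we combine the componentwise maximum used in [4] with a weight vector of the kind used in [10].

**Proposition 2** *Assume (A₁)–(A₃), and let each $M_i$ be bijective. Then $\mathcal F$ is $C^1$, concave and injective, and each $\mathcal F'(u)$ is an M-matrix with $\mathcal F'(u)^{-1}\ge I$. If (1) has a solution $u^*$, then assertion (ii) of Theorem 1 holds.*

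*Proof* Relations (6)–(8) remain valid. Fix $u$, and set $w=\max_iG_i(u)$ and $v=F'(w)^{-1}\mathbf 1$. An invertible nonnegative matrix maps positive vectors to positive vectors, so $v>0$. Since the $\beta_k'$ are nonincreasing, $F'(G_i(u))v\ge F'(w)v=\mathbf 1$. Therefore

$$v-T(u)v=\sum_iE_i\,M_i'(G_i(u))^{-1}F'(G_i(u))\,v>0. \tag{10}$$

The series in Step 3 converges as before, so $\mathcal F'(u)$ has the stated properties and $\mathcal F$ is admissible. For the last claim, apply Lemma 1 with $b=0$ and $z=u^*$. □

### 3.2 The two-step scheme

The paper [4] also considers the following iteration, which goes back to [6] in the Schwarz setting:

$$\tilde u_n=\sum_iE_iG_i(u_n),\qquad u_{n+1}=\tilde u_n-F'(\tilde u_n)^{-1}\big(F(\tilde u_n)-r\big). \tag{11}$$

Its global convergence is stated there without proof. We show that the error contracts in a weighted maximum norm. We do not claim that the iterates of (11) increase componentwise.

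**Proposition 3** *Assume (A₁)–(A₃), let each $M_i$ be bijective, and let $u^*$ solve (1). Set $v=F'(u^*)^{-1}\mathbf 1$ and $\|e\|_v=\max_k|e_k|/v_k$. Then $\theta:=\|T(u^*)v\|_v<1$. For any $u_0$ and all $n\ge1$, the iterates (11) satisfy*

$$u_n\le u^*,\qquad \|u^*-u_{n+1}\|_v\le\theta\,\|u^*-u_n\|_v.$$

*Proof* Inequality (10) at $u=u^*$ gives $\theta<1$. Let $n\ge1$. Since $u_n$ results from a Newton step for (1), we have $F(u_n)\le r$ by (2), and so $u_n\le u^*$.

Put $t=\|u^*-u_n\|_v$ and $e=u^*-\tilde u_n$. Using (7) in both directions, we obtain

$$0\le T(u_n)(u^*-u_n)\le e\le T(u^*)(u^*-u_n)\le\theta t\,v.$$

In particular $\tilde u_n\le u^*$, so $D:=F'(\tilde u_n)-F'(u^*)\ge0$. By (2), $F(\tilde u_n)-r\le-F'(u^*)e$. Hence

$$F'(\tilde u_n)(u^*-u_{n+1})=F'(\tilde u_n)e+F(\tilde u_n)-r\ \le\ De\ \le\ \theta t\,Dv\ \le\ \theta t\,F'(\tilde u_n)v,$$

where the last step uses $F'(u^*)v=\mathbf 1$. Multiplying by $F'(\tilde u_n)^{-1}\ge0$ gives $u^*-u_{n+1}\le\theta t\,v$. Since also $u_{n+1}\le u^*$, the estimate follows. □

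## 4 Conclusion

Under (A₁)–(A₄), global monotone convergence of the multi-splitting preconditioned Newton's method follows from the tangent inequality and the translation (9). No linear multi-splitting theory is needed, and the argument extends to the non-diagonal concave systems of Remark 1. Under (A₁)–(A₃), surjectivity of $F$ is exactly the condition for the theorem of [4] to hold for all right-hand sides.
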